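# Graph Discovery under Arbitrary Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds of end-to-end measurements are needed to discover the edge costs of a congested directed acyclic graph with $m$ edges. The cost of each edge, as a function of its load, is an unknown member of a known $d$-dimensional space of functions. Alon, Emek, Feldman and Tennenholtz gave an $m$-round protocol for two one-dimensional spaces and asked about other congestion models. We determine the worst-case order of growth for every model. If the space contains a function that is eventually constant but not constant, then the number of rounds is $\Theta(m)$. In every other case, $O(d)$ non-adaptive rounds suffice, where the hidden constant depends neither on the graph nor on the space. No smoothness or monotonicity is assumed. For polynomial costs of degree at most $D$, the worst-case number of rounds is exactly $3D+1$.

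*Key words:* graph discovery, congestion, payoff queries, circulations, dominators

## 1. Introduction

Imagine a courier company that has a road map of a city and knows nothing else about it. Each morning it dispatches drivers along routes of its choice, and each evening it learns how long every trip took. Drivers who share a road affect one another, in a way that varies from road to road. How many days must pass before the company can predict the outcome of any dispatch plan? Does a larger city take longer to learn?

Alon, Emek, Feldman and Tennenholtz (2014) studied this problem when each of the $x$ users of an edge $e$ pays $w_ef(x)$, where the function $f$ is known and the weight $w_e$ is hidden. They found that congestion helps. In a directed acyclic graph (DAG), the weights generally cannot be discovered when $f$ is constant. For $f(x)=x$ and $f(x)=1/x$, they can be discovered in $m$ rounds, where $m$ is the number of edges. The first question left open in that work is how the complexity depends on the congestion model, and how far the agreement between these two models extends.

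We answer this question for all functions $f$, and also for models in which each edge has several unknown parameters. Only one feature of the model matters: whether the effect of congestion can stop altogether beyond some load. If it can, then linearly many rounds are needed. If it cannot, then the number of rounds is bounded independently of the graph.

### 1.1. The Model

Let $G=(V,E)$ be a DAG with $n$ vertices and $m$ edges, possibly parallel, each lying on an $(s,t)$-path. Every edge has a hidden *cost function* $c_e:\mathbb N\to\mathbb R$, where $\mathbb N=\{1,2,\dots\}$. A *cost model* is a known linear space $L$ of such functions, of finite dimension $d\ge1$, that contains every $c_e$. We call $c=(c_e)\in L^E$ the *profile*.

In a *round*, finitely many agents are sent along $(s,t)$-paths. If $x_e$ agents use edge $e$, then an agent on path $P$ reports $\sum_{e\in P}c_e(x_e)$. A *cost discovery protocol* performs rounds until it can predict the reports of every possible round. When $L$ is spanned by a non-constant function $f$, this is equivalent to discovering all edge weights (Lemma 1).

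Two edges are *distinguishable* if some $(s,t)$-path contains exactly one of them. We assume that every two edges are distinguishable. This loses no generality. If two edges lie on the same paths, then only the sum of their cost functions matters. The later one is the only edge leaving its tail, so it can be contracted.

A cost model is *saturating* if it contains a non-constant function that is constant on $[K,\infty)$ for some $K$. Examples are the models spanned by $\min\{x,K\}$ and by $\max\{1/x,1/K\}$, for $K\ge2$.

### 1.2. Our Results

Table 1 lists the bounds. Our main result is that every non-saturating model admits a protocol with $O(d)$ rounds on every DAG (Theorem 4). In contrast, every saturating model requires $\Omega(m)$ rounds on a ladder, even for adaptive randomized protocols (Theorem 2).

| Cost model | Rounds needed | Rounds sufficient | Agents per round |
|---|---|---|---|
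| Saturating | $\Omega(m)$ [2] | $dm$ [1] | depends on $L$ |
| Non-saturating | $3d-2$ [1] | $O(d)$ [4] | depends on $L$ |
| No plateau of length $\ell$ | $3d-2$ [1] | $O(d)$ [5] | $O(m^4+m^2\ell)$ |
| Polynomials of degree $\le D$ | $3D+1$ [1] | $3D+1$ [3] | $O(m^2D^2)$ |

**Table 1.** Worst-case bounds, with theorem numbers in brackets. All protocols are non-adaptive. Only the constant in $\Omega(m)$ depends on the model.

For weight discovery with a congestion function $f$, this gives a complete classification:

- If $f$ is constant, then discovery is impossible once $n\ge3$ (Alon et al. 2014).
- If $f$ is eventually constant but not constant, then the worst-case number of rounds is $\Theta(m)$.
- For every other $f$, an absolute constant number of rounds suffices.

The last case includes periodic functions and functions that change value arbitrarily rarely. If $f$ is strictly monotone, then $O(m^4)$ agents suffice (Theorem 5).

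The main combinatorial ingredient is Theorem 6. It partitions the edges into 24 classes so that, within any one class, the loads can be steered simultaneously into arbitrary prescribed infinite sets.

### 1.3. Related Work

The closest work is that of Alon et al. (2014). Besides the $m$-round protocol, it gives a two-round protocol for the same two models when every internal vertex has in-degree at least 2.

Our rounds are the *payoff queries* of Fearnley et al. (2015), who learn an $N$-player congestion game on a DAG with $mN$ queries. They make no parametric assumption and never use more than $N$ agents, so their setting differs from ours. Other feedback models are studied by Bhaskar et al. (2014), who observe equilibria under tolls, and by Cui et al. (2022), who observe noisy payoffs. For the inference of load-independent delays, see Xia and Tse (2006).

Several of our tools come from elsewhere. The limiting argument in Lemma 2 is modeled on vertex splitting in rigidity theory (Whiteley 1990). Separating a sum of ridge functions by directional differences or derivatives is classical; see Buhmann and Pinkus (1999). The coloring in Lemma 3, and its use together with nowhere-zero flows, are variants of ideas of DeVos, Johnson and Seymour. We also use theorems of Mader (1978), Jaeger (1979), and Georgiadis and Tarjan (2016), stated where they are needed.

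### 1.4. Paper structure

Section 2 translates the problem into linear algebra. Section 3 proves the bounds of Table 1, and Section 4 proves the partition theorem used in the main upper bound.

## 2. Preliminaries

We identify a path with its edge set and with its characteristic vector. We write $\Delta g(a)=g(a+1)-g(a)$.

Let $H$ be obtained from $G$ by identifying $s$ and $t$. It is strongly connected, and its directed cycles are the $(s,t)$-paths of $G$. As an undirected multigraph, $H$ is 3-edge-connected. Indeed, every cut has edges in both directions, and the two edges of a cut of size 2 would be indistinguishable. Below, cuts, cycles and connectivity in $H$ are undirected.

A *circulation* is a vector in $\mathbb R^E$, possibly with negative entries, that satisfies flow conservation in $H$. The circulations form a space of dimension $r=m-n+2$, spanned by the $(s,t)$-paths. Fix a basis of $r$ such paths and let $b$ be their sum, so that $1\le b_e\le m$.

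A *tension* is a vector orthogonal to all circulations. Equivalently, its entry on each edge $uv$ is $\pi(v)-\pi(u)$, for some function $\pi$ on the vertices of $H$. A tension that vanishes on a connected spanning subgraph is zero.

**An algebraic view.** A profile is *invisible* in a round if all reports are zero, and *null* if it is invisible in every round. Reports are linear in the profile, so the task is to determine the profile up to a null one.

**Lemma 1.** *A profile is null if and only if its functions are constant and these constants form a tension.*

*Proof.* Sufficiency is clear. Let $c$ be null. Send $a$ agents along $P$, once alone and once together with one agent on $Q$. Comparing their reports gives $\sum_{e\in P\cap Q}\Delta c_e(a)=0$. The vectors $P\cap Q$ span $\mathbb R^E$. (This is shown by Alon et al. 2014, and also follows from Lemma 2 below with $D=1$.) Hence each $c_e$ is constant, and the constants sum to zero along every $(s,t)$-path. □

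A *probe* is an integer circulation $x$ with $x_e\ge m$ for all $e$. We implement it by sending one agent along each basis path and decomposing $x-b$ into further paths. A profile $c$ is invisible in this round exactly when $c(x):=(c_e(x_e))_{e\in E}$ is a tension. Lemma 1 now gives the following.

**Observation 1.** *A nonempty set of probes is a cost discovery protocol if every profile that is invisible in all of them consists of constant functions.*

For lower bounds, run a deterministic protocol on any profile $c$. If a non-null profile $c'$ is invisible in all the rounds performed, then the protocol cannot tell $c$ from $c+\varepsilon c'$. This argument covers adaptive protocols. It also applies when the true profile is known to lie in an open set, such as the set of positive weights.

## 3. Cost Discovery

The *ladder with $q$ rungs* consists of the two paths $s,u_1,\dots,u_q,t$ and $s,v_1,\dots,v_q,t$, together with the edges $u_iv_i$. It has $m=3q+2$, $n=2q+2$ and $r=q+2$, and its edges are pairwise distinguishable. We begin with the bounds that follow from counting dimensions.

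**Theorem 1.** *In every cost model, $dm$ rounds suffice. On a ladder with $q\ge4d$ rungs, at least $3d-2$ rounds are needed.*

*Proof.* As long as some non-null profile is invisible in all the chosen rounds, add a round in which it is visible. Each addition lowers the dimension of the space of invisible profiles, which starts at $dm$.

A round imposes at most $r$ independent linear conditions, and the null profiles have dimension at most $n-2$. A protocol with $k$ rounds on the ladder therefore satisfies
$$k(q+2)\ge d(3q+2)-2q=(3d-2)(q+2)-4(d-1).$$
For $q\ge4d$, this forces $k\ge3d-2$. □

### 3.1. Lower Bound: Saturating Models

**Theorem 2.** *Suppose that $L$ contains a non-constant function $g$ that is constant on $[K,\infty)$. On the ladder with $q$ rungs, every deterministic protocol needs at least $q/(2K)$ rounds. Every randomized protocol with error probability at most $1/3$ needs at least $q/(6K)$ rounds.*

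*Proof.* Let $P_0$ be the path through all the $v_i$, let $P_i$ be the path through rung $i$, and let $P_{q+1}$ be the path through all the $u_i$ that uses no rung. For $1\le i\le q$, define a profile $c^i$ as follows. It equals $g$ on the two edges entering $\{u_i,v_i\}$, equals $-g$ on the two edges leaving this set, and is zero elsewhere. By Lemma 1, it is not null.

Every path enters $\{u_i,v_i\}$ once and leaves it once. Hence $c^i$ is invisible in each of the following cases:

- No agent uses $P_i$. Then every agent meets equal loads on entering and on leaving.
- At least $K$ agents use paths of index below $i$, and at least $K$ use paths of index above $i$. Then all four loads are at least $K$.

Order the agents of a round by the indices of their paths. If $c^i$ is visible, then $P_i$ is used by one of the first $K$ or last $K$ agents. So at most $2K$ of the profiles $c^i$ are visible in any round, and the deterministic bound follows.

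Now run a randomized $k$-round protocol on a profile $c$. For some $i$, the probability that $c^i$ is visible in any of its rounds is at most $2Kk/q$. This probability must be at least $1/3$ if the protocol succeeds on both $c$ and $c+\varepsilon c^i$. □

### 3.2. Upper Bound: Polynomial Costs

**Theorem 3.** *If $L$ is the space of polynomials of degree at most $D$, where $D\ge1$, then every DAG admits a protocol with $3D+1$ rounds and $O(m^2D^2)$ agents per round.*

This is optimal by Theorem 1. It follows from the next lemma by using the probes $mb+z^i$, since shifting the argument of a polynomial preserves its degree.

**Lemma 2.** *Let $k=3D+1$. There are circulations $z^1,\dots,z^k$, each a sum of at most $m^2D^2$ paths, with the following property. If $p_e$, $e\in E$, are polynomials of degree at most $D$ and $(p_e(z^i_e))_{e}$ is a tension for every $i$, then every $p_e$ is constant.*

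*Proof.* View $(z^1,\dots,z^k)$ as one circulation $\varphi$ with values in $\mathbb R^k$. Let $U$ be the quotient of $\mathbb R^k$ by the constant vectors. For $a\in\mathbb R^k$, let $\Lambda(a)\subseteq U$ be the image of $\{p(a):\deg p\le D\}$, where $p$ acts coordinatewise. Then $\Lambda(\lambda a)=\Lambda(a)$ for $\lambda\ne0$.

Call $a$ *regular* if it has more than $D$ distinct coordinates, or equivalently, if $\dim\Lambda(a)=D$. On regular vectors, $\Lambda$ is continuous. Generic vectors $a,a',a''$ satisfy
$$\Lambda(a)\oplus\Lambda(a')\oplus\Lambda(a'')=U. \tag{1}$$
Indeed, this is a Zariski-open condition. It holds when the three vectors take the values $1,\dots,D$ on three disjoint blocks of coordinates and vanish elsewhere.

Call $\varphi$ *good* if all its values are regular and every map $\pi:V(H)\to U$ with
$$\pi(v)-\pi(u)\in\Lambda(\varphi(uv))\qquad\text{for all edges }uv \tag{2}$$
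is constant. Equivalently, the linear system
$$\pi(s)=0,\qquad \pi(v)-\pi(u)=\sum_{j=1}^D\alpha_{e,j}\,\varphi(e)^j\ \text{ in }U\quad\text{for all }e=uv \tag{3}$$
has only the zero solution in $(\pi,\alpha)$. Thus the good circulations form a Zariski-open set. Whether this set is empty does not depend on the orientation of the edges.

We show that every 3-edge-connected multigraph has a good circulation. This is trivial for one vertex. By a theorem of Mader (1978; see also Mehlhorn et al. 2017), every other such graph is built from two vertices joined by three parallel edges, using three operations that preserve 3-edge-connectivity:

- adding an edge, possibly a loop;
- subdividing an edge and joining the new vertex to an old one;
- subdividing two distinct edges and joining the two new vertices.

On the initial graph, a generic circulation is good by (1).

Consider one operation, and let $g$ be the added edge. The old graph stays connected after the removal of any two edges, so a circulation can take arbitrary values on those two edges. By (1), we can therefore choose a good $\varphi$ on the old graph and a regular vector $a$ such that $\Lambda(a)$ and the spaces $\Lambda(\varphi(e))$ of the subdivided edges form a direct sum.

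Give both halves of a subdivided edge its old value, give $g$ the value zero, and then add $\varepsilon a$ around a cycle through $g$. For $\varepsilon\ne0$, the space of $g$ is $\Lambda(a)$. As $\varepsilon\to0$, all other spaces converge to the old ones.

Let $\pi$ solve (2) for these limit spaces. Its restriction to the old vertices solves (2) for the old graph, so we may assume that this restriction is zero. At a new vertex, $\pi$ then lies in the space of the subdivided edge. The condition on $g$ and the direct sum force these values to be zero too. Having only constant solutions is an open condition on $D$-dimensional subspaces, so the new circulation is good for small $\varepsilon\ne0$. This completes the induction.

Finally, write each $z^i$ in the basis of paths. Some maximal minor of (3) is a nonzero polynomial in the coefficients, of degree at most $m(1+\dots+D)\le mD^2$. It is therefore nonzero for some coefficients in $\{0,\dots,mD^2\}$. Polynomials as in the statement yield a solution of (3) in which the $\alpha_{e,j}$ are their non-constant coefficients. These coefficients must vanish. □

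### 3.3. Upper Bound: General Models

**Theorem 4.** *In every non-saturating cost model of dimension $d$, every DAG admits a non-adaptive cost discovery protocol with at most $300{,}000\,d$ rounds.*

**Outline.** The proof has three stages.

(i) A constant number of probes near a circulation $x$ reveals one sixth difference of every $c_e$, taken near $x_e$.

(ii) The informative loads may be very sparse. We steer $x$ so that many edges have informative loads at once.

(iii) After $O(d)$ rounds, the remaining uncertainty is eventually polynomial, and Lemma 2 removes it.

**Isolating the edges.** The next lemma holds for arbitrary cost functions.

**Lemma 3.** *There are a set $Y$ of at most $3\cdot4^6$ integer circulations with entries in $[-6,6]$, and numbers $h_e\in\{0,\dots,6\}$, with the following property. Let $x$ be an integer circulation with all entries at least $m+6$. If $c(x+y)$ is a tension for every $y\in Y$, then*
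$$\Delta^6c_e(x_e-h_e)=0\qquad\text{for every }e\in E.$$

*Proof.* We use two results of Jaeger (1979). First, the edges of a 3-edge-connected graph can be partitioned into sets $B_1,B_2,B_3$ such that deleting any one set leaves the graph connected. Second, every bridgeless graph is a union of three subgraphs in which all degrees are even.

Take such a partition of $H$, and let $B,B'$ be two of its parts. We claim that $B'$ can be split into three sets $X$ such that, for each of them, no edge of $B$ is a bridge of $H-X$.

Let $e\in B$ be a bridge of $H-B'$. Since $H-B'$ is connected, there is a unique cut of $H$ of the form $\{e\}\cup C_e$ with $C_e\subseteq B'$. We have $|C_e|\ge2$. The sets $C_e$ are linearly independent over $\mathbb F_2$, since a dependence would give a nonempty cut contained in $B$. Hence they have distinct representatives $\alpha(e)\in C_e$.

Join each $\alpha(e)$ to one other element of $C_e$. The resulting graph on $B'$ has an orientation with out-degrees at most 1, so it is 3-colorable. No color class $X$ contains any $C_e$. But if $e\in B$ were a bridge of $H-X$, then it would be a bridge of $H-B'$ with $C_e\subseteq X$. This proves the claim.

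Applying the claim to both parts other than $B$ splits $E\setminus B$ into sets $X_1,\dots,X_6$. Cover the non-bridge edges of $H-X_i$ by three even subgraphs, and give each an Eulerian orientation. We obtain circulations $y_{i1},y_{i2},y_{i3}$ with entries in $\{0,\pm1\}$ that vanish on $X_i$ and whose supports together cover $B$. Put into $Y$ all sums
$$y_1+\dots+y_6,\qquad y_i\in\{0,y_{i1},y_{i2},y_{i3}\}.$$
Do this for each of the three choices of $B$.

Now fix $e\in B$. For each $i$, choose $y_i\in\{y_{i1},y_{i2},y_{i3}\}$ that is nonzero on $e$. Let $h_e$ count the indices $i$ for which this entry is $-1$. The vector
$$\tau=\sum_{I\subseteq\{1,\dots,6\}}(-1)^{|I|}\;c\Big(x+\sum_{i\in I}y_i\Big)$$
is a tension. It vanishes on each $X_i$, because $y_i$ does and so the terms cancel in pairs. Since $H-B$ is connected, $\tau=0$. Finally, $\tau_e=\pm\Delta^6c_e(x_e-h_e)$. □

**Steering the loads.** Call an edge set $J$ *triangular* if, for every nonempty $J'\subseteq J$, some $(s,t)$-path contains exactly one edge of $J'$.

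**Lemma 4.** *Let $J$ be triangular, and let $S_e\subseteq\mathbb N$ be infinite for each $e\in J$. Then there is an integer circulation $x$, with all entries at least $m+6$, such that $x_e\in S_e$ for every $e\in J$.*

*Proof.* For $J=\emptyset$, take $(m+6)b$. Otherwise, let $P$ be a path that meets $J$ in a single edge $e$. Take a circulation for $J\setminus\{e\}$ by induction, and add copies of $P$ until $x_e\in S_e$. □

*Proof of Theorem 4.* By Theorem 6 below, $E$ can be partitioned into 24 triangular sets. Let $L_0$ be the subspace of functions $g\in L$ for which $\Delta^6g$ is eventually zero. For each edge we maintain a subspace $L_e$, initially equal to $L$. For each of the 24 sets $J$, repeat the following steps $d$ times.

1. For each $e\in J$ with $L_e\not\subseteq L_0$, pick $g\in L_e\setminus L_0$ and let $S_e=\{a>6:\Delta^6g(a-h_e)\ne0\}$. This set is infinite. For the other edges of $J$, let $S_e=\mathbb N$.
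2. Take $x$ from Lemma 4, and add the probes $x+y$, $y\in Y$, to the protocol.
3. For each $e\in J$, replace $L_e$ by $\{g\in L_e:\Delta^6g(x_e-h_e)=0\}$.

Each repetition lowers $\dim L_e$ unless $L_e\subseteq L_0$ already. So at the end, $L_e\subseteq L_0$ for every edge.

Since $L_0$ has finite dimension, there is an integer $M\ge m$ such that each of its members agrees on $[M,\infty)$ with a polynomial of degree at most 5. Add the 16 probes $Mb+z^i$, where the $z^i$ are given by Lemma 2 with $D=5$. None of these choices depends on the reports.

Let $c$ be invisible in all the probes. By Lemma 3, $c_e\in L_e\subseteq L_0$ for every $e$. By Lemma 2, each $c_e$ is then constant on $[M,\infty)$. Since $L$ is non-saturating, each $c_e$ is constant, and Observation 1 applies. The number of rounds is at most
$$24\cdot3\cdot4^6\,d+16\le300{,}000\,d.\qquad\square$$

**Remark:** The same proof allows each edge to have its own non-saturating model of dimension at most $d$.

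### 3.4. Upper Bound: Polynomially Many Agents

The number of agents in Theorem 4 must depend on the model. Suppose that a non-constant $g\in L$ is constant on a long interval $[K,N]$. Then the proof of Theorem 2 applies to every protocol with at most $N$ agents per round.

Without such intervals, polynomially many agents suffice. Say that $L$ has *no plateau of length $\ell$* if no non-constant member of $L$ is constant on $\ell$ consecutive integers. The model spanned by a strictly monotone function has no plateau of length 2.

**Theorem 5.** *If $L$ has no plateau of length $\ell$, then every DAG admits a non-adaptive protocol with $O(d)$ rounds and $O(m^4+m^2\ell)$ agents per round.*

*Proof.* Put $A=\max\{\ell,25m^2\}$ and $x^0=(2mA+m+6)b$. Let $W_e$ be the integer interval $[x^0_e,x^0_e+A]$. Choose points $a_{e,1},\dots,a_{e,d}\in W_e$ such that the functionals $g\mapsto\Delta^6g(a_{e,j})$ on $L$ span all the functionals $g\mapsto\Delta^6g(a)$ with $a\in W_e$.

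Let $B$ be one of the three parts from the proof of Lemma 3, and let $j\le d$. Each $e\in B$ lies on a cycle of $H$ that contains no other edge of $B$. Adding multiples of these cycles to $x^0$ gives a circulation $x$ with $x_e=a_{e,j}+h_e$ for all $e\in B$. No entry changes by more than $m(A+6)\le2mA$, so all entries are at least $m+6$.

Use the probes $x+y$, $y\in Y$, for each of these $3d$ circulations $x$. Use also the 16 probes $x^0+z^i$ from Lemma 2 with $D=5$.

Let $c$ be invisible in all these probes. By Lemma 3, $\Delta^6c_e$ vanishes on $W_e$, so $c_e$ is a polynomial of degree at most 5 there. The last 16 probes have their loads in the intervals $W_e$. By Lemma 2, each $c_e$ is constant on $W_e$, and hence constant. Every probe has flow value $O(m^2A)$, and this value is its number of agents. □

## 4. Triangular Sets

It remains to prove the partition theorem.

**Theorem 6.** *The edges of a DAG in which every edge lies on an $(s,t)$-path and every two edges are distinguishable can be partitioned into 24 triangular sets.*

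Subsets of triangular sets are triangular, so a cover suffices.

**Outline.** We use two colors for a suitable path and six for a forest of such paths. We then divide the graph into layers that are forests of this kind. The paths needed for one layer avoid everything four or more layers further out, so four palettes are enough.

In this section, a *network* is a DAG in which every edge lies on an $(s,t)$-path. Its edges need not be distinguishable. An edge $a$ *dominates* an edge $e$ if every path from $s$ that ends with $e$ contains $a$.

The dominators of an edge are linearly ordered by domination. Thus domination turns any edge set $F$ into a rooted forest. The subtree of $a\in F$ is the set $F[a]$ of edges of $F$ that $a$ dominates, including $a$ itself. We repeatedly use the following consequence of the definition:

$(*)$ If $a$ dominates $e$, then $a$ dominates every edge of every path that starts with $a$ and ends with $e$.

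### 4.1. Paths

**Lemma 5.** *Let $A$ be a path that starts at $s$ in a network, and suppose that its edges are pairwise distinguishable. Suppose also that each $e\in A$ is the last edge of a path $R_e$ from $s$ such that every edge of $R_e\cap A$ dominates $e$. Then $A$ is a union of two triangular sets.*

*Proof.* Consider the domination forest on $A$. By $(*)$, each $A[a]$ is a subpath of $A$ that starts with $a$. Call $g\in A[a]$ an *exit* of $a$ if some path from the head of $g$ to $t$ avoids $A[a]$.

On any $(s,t)$-path through $a$, the last edge that belongs to $A[a]$ is an exit. Moreover, for every child $a'$ of $a$, there is an exit of $a$ outside $A[a']$. Indeed, distinguishability gives a path through $a$ that avoids $a'$, and this path avoids all of $A[a']$.

We choose an exit $g(a)$ for every $a$, from the roots downward. Let $Q(a)$ be the path in the domination forest from $a$ to $g(a)$, with $a$ removed. We can keep the sets $Q(a)$ pairwise disjoint. When $a$ is reached, any earlier set that meets $A[a]$ contains $a$, so there is at most one such set. It enters the subtree of at most one child of $a$, and we choose $g(a)$ outside that subtree.

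Now color $A$ with two colors, from the roots downward, giving the members of $Q(a)$ the color opposite to that of $a$. Let $P(a)$ consist of $R_{g(a)}$ followed by a path to $t$ that avoids $A[a]$. Apart from $a$ itself, every edge of $P(a)\cap A$ is of one of three kinds:

- a proper ancestor of $a$;
- a member of $Q(a)$;
- an edge that comes after $A[a]$ along $A$.

Let $J$ be nonempty and monochromatic. Among the members of $J$ with no proper ancestor in $J$, let $a$ be the last along $A$. The subtrees of these members are disjoint subpaths of $A$ that cover $J$, so no edge of $J$ comes after $A[a]$. Hence $J$ has no edge of any of the three kinds, and $P(a)\cap J=\{a\}$. □

### 4.2. Forests

**Lemma 6.** *Let $F$ be a union of $(s,t)$-paths in a network, such that no vertex other than $s$ has two outgoing edges in $F$. If every $(s,t)$-path in $F$ is a union of two triangular sets, then $F$ is a union of six triangular sets.*

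*Proof.* Consider the domination forest on $F$, and call the subtrees of its roots *blocks*. The blocks partition $F$. By $(*)$, the block of a root $a$ is an initial segment of the unique path in $F$ that starts with $a$ and ends at $t$. In particular, each block splits into two triangular sets.

We claim that the blocks can be colored with three colors so that, for every root $a$ and every color, some path from $s$ to the tail of $a$ avoids all blocks of that color.

Let $a$ be a root whose tail is not $s$. Choose an edge of $F$ entering that tail, and let $\beta(a)$ be its block. The chosen edge is the last edge of $\beta(a)$, and $a$ is the unique edge of $F$ that follows it. Thus $\beta$ is injective.

Since $a$ is a root, some path $Q_a$ from $s$ to its tail avoids the root of $\beta(a)$, and hence all of $\beta(a)$. If $Q_a$ meets $F$, let $\beta'(a)$ be the block of its last edge in $F$, and join $\beta(a)$ to $\beta'(a)$. The resulting graph on the blocks has an orientation with out-degrees at most 1. Color it properly with three colors.

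We verify the claim by induction along a topological order. It is immediate if the tail of $a$ is $s$ or if $Q_a$ avoids $F$. Otherwise, one of the blocks $\beta(a),\beta'(a)$ does not have the forbidden color. Let $a'$ be its root. There is a path that starts with $a'$, ends at the tail of $a$, and meets $F$ only in this block. For $\beta(a)$, take the block itself. For $\beta'(a)$, take the final part of $Q_a$ and use $(*)$. Preceding this path by the one given by induction for $a'$ proves the claim.

Combine the three block colors with the splitting of each block into two triangular sets. This gives six classes. Let $J$ be a nonempty subset of one class. Among the blocks that meet $J$, choose one whose root $a$ has the latest tail in the topological order.

Some $(s,t)$-path meets $J\cap F[a]$ exactly once, and it necessarily contains $a$. Replace its part before $a$ by a path that avoids all blocks of the color of $F[a]$. If the new path met $J$ in another block, it would contain the root of that block. That root would have to come after $a$, contrary to the choice of $a$. So the new path meets $J$ exactly once. □

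### 4.3. General DAGs

*Proof of Theorem 6.* We use the following theorem of Georgiadis and Tarjan (2016). If all vertices of a digraph are reachable from $s$, then there are two spanning trees directed away from $s$ such that, for every $v$, the two tree paths to $v$ share only vertices that lie on every $(s,v)$-path.

Apply this after subdividing every edge of $G$. We obtain trees $T_0,T_1$ directed away from $s$ whose paths to any vertex $v$ share only edges that lie on every $(s,v)$-path. Symmetrically, we obtain trees $T_2,T_3$ directed toward $t$.

**The layers.** Let $G_0$ consist of the vertices $s,t$ and no edges. For $i\ge1$, put $T=T_{i\bmod4}$ and obtain $G_i$ from $G_{i-1}$ as follows.

- If $T$ is directed toward $t$, add every edge whose tail is in $G_{i-1}$, together with the $T$-path from its head to $t$.
- If $T$ is directed away from $s$, add every edge whose head is in $G_{i-1}$, together with the $T$-path from $s$ to its tail.

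For $i\ge1$, the graph $G_i$ is a network that contains the $T_{i\bmod4}$-path of each of its vertices. Consequently, $G_{i+3}$ contains all four tree paths of every vertex of $G_i$. The graphs $G_i$ exhaust $G$, so the *layers* $F_i=E(G_i)\setminus E(G_{i-1})$ partition $E$.

Two edges $a,e$ on a common path of $G_i$ are distinguishable in $G_{i+3}$. To see this, let $a$ precede $e$. If some $(s,t)$-path of $G$ contains $e$ but not $a$, then one of the $T_0$- and $T_1$-paths to the tail of $e$ avoids $a$. Continue it through $e$ to $t$ within $G_i$. The case of a path containing $a$ but not $e$ is symmetric.

**Each layer is a union of six sets that are triangular in $G_{i+3}$.** By symmetry, assume that $T=T_{i\bmod4}$ is directed toward $t$. Form a network $\Gamma$ from $G_{i+3}$ by deleting the edges of $G_{i-1}$, moving every tail that lies in $G_{i-1}$ to $s$, and moving every head that lies in $G_{i-1}$ to $t$. Discard the vertices that become isolated.

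A subset of $F_i$ is triangular in $\Gamma$ if and only if it is triangular in $G_{i+3}$. In one direction, an $(s,t)$-path of $\Gamma$ extends to one of $G_{i+3}$ using only edges of $G_{i-1}$. In the other, cut a path of $G_{i+3}$ at the vertices of $G_{i-1}$ and keep the piece that contains the single relevant edge.

In $\Gamma$, the layer $F_i$ is a union of $(s,t)$-paths. At any vertex other than $s$, its only possible outgoing edge is the edge of $T$. An $(s,t)$-path in $F_i$ therefore corresponds to an initial part of a path $A$ in $G_i$, where $A$ consists of one edge followed by the $T$-path from its head to $t$.

The edges of $A$ are pairwise distinguishable in $G_{i+3}$. From the head $v$ of any edge of $A$, follow the other tree directed toward $t$. This path lies in $G_{i+3}$, and it meets $A$ only in edges that lie on every $(v,t)$-path. So Lemma 5 applies to $A$ in $G_{i+3}$ with all directions reversed, and $A$ is a union of two triangular sets. Lemma 6, applied in $\Gamma$, now gives the six sets.

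**Combining the layers.** Color each edge of $F_i$ by the residue $i\bmod4$ and by the index of one of the six sets containing it. This uses 24 colors. Let $J$ be nonempty and monochromatic, and let $i$ be the least index for which $J\cap F_i\ne\emptyset$. Some $(s,t)$-path of $G_{i+3}$ meets $J\cap F_i$ exactly once. All other edges of $J$ lie in layers of index at least $i+4$, which are disjoint from $G_{i+3}$. Hence this path meets $J$ exactly once. □

## 5. Discussion

We have shown that a cost model has either bounded or linear worst-case round complexity, and that saturation alone decides which. The two congestion models of Alon et al. (2014) both lie on the bounded side. Capping either of them, at any load $K\ge2$, moves it to the linear side.

Several questions remain. First, the constant in Theorem 4 is large and has not been optimized. We do not know whether $3d+O(1)$ rounds always suffice. Second, Lemma 3 recovers sixth differences of completely arbitrary cost functions in a bounded number of rounds. It would be interesting to recover first differences, that is, the marginal costs of all edges, in the same way. Finally, our protocols use exact reports, and we have not studied their sensitivity to noise.

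## References

N. Alon, Y. Emek, M. Feldman and M. Tennenholtz. Economical graph discovery. *Operations Research* 62, 2014. Preliminary version in ICS 2011.

U. Bhaskar, K. Ligett, L. J. Schulman and C. Swamy. Achieving target equilibria in network routing games without knowing the latency functions. *Proc. FOCS*, 2014. arXiv:1408.1429.

M. D. Buhmann and A. Pinkus. Identifying linear combinations of ridge functions. *Advances in Applied Mathematics* 22, 1999, 103–118.

Q. Cui, Z. Xiong, M. Fazel and S. S. Du. Learning in congestion games with bandit feedback. *Proc. NeurIPS*, 2022. arXiv:2206.01880.

M. DeVos, T. Johnson and P. Seymour. Cut coloring and circuit covering. Manuscript, Princeton University.

J. Fearnley, M. Gairing, P. W. Goldberg and R. Savani. Learning equilibria of games via payoff queries. *Journal of Machine Learning Research* 16, 2015. arXiv:1302.3116.

L. Georgiadis and R. E. Tarjan. Dominator tree certification and divergent spanning trees. *ACM Transactions on Algorithms* 12(1), 2016, Article 11.

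F. Jaeger. Flows and generalized coloring theorems in graphs. *Journal of Combinatorial Theory, Series B* 26, 1979, 205–216.

W. Mader. A reduction method for edge-connectivity in graphs. *Annals of Discrete Mathematics* 3, 1978, 145–164.

K. Mehlhorn, A. Neumann and J. M. Schmidt. Certifying 3-edge-connectivity. *Algorithmica* 77, 2017, 309–335.

W. Whiteley. Vertex splitting in isostatic frameworks. *Structural Topology* 16, 1990, 23–30.

Y. Xia and D. Tse. Inference of link delay in communication networks. *IEEE Journal on Selected Areas in Communications* 24(12), 2006, 2235–2248.
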